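# Nonlinear Compressed Sensing of a Reaction Coefficient: The Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many sources $f$ are needed to recover a piecewise constant coefficient $q$ in $-u''+qu=f$ on the unit interval by total variation minimization, when each source yields one exact boundary value. Consider coefficients with values in $[0,M]$, at most $s$ jumps at unknown positions, and plateaus of length at least $\Delta$. For $s\ge 8$, the least number of sources, chosen in advance, that recovers all of them is, up to absolute constants,
$$\sigma\log\frac{e}{\sigma\Delta},\qquad \sigma=\min\{s(1+\sqrt M),\,1/\Delta\}.$$
Thus the nonlinearity multiplies the sparsity by $1+\sqrt M$, although $2s+2$ sources always determine the coefficient.

The lower bound also holds for every method that is stable, in total variation, under deviations from piecewise constancy. For the sources that we construct, the nonconvex recovery problem is reduced to a linearly convergent sequence of linear programs.

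**AMS Subject classification:** 34A55, 49N45, 65L09, 94A12

## 1 Introduction

A vector in $\mathbb R^N$ with $s$ nonzero entries can be recovered by $\ell^1$-minimization from about $s\log(eN/s)$ suitable linear measurements, and this order is optimal (cf. [CT06; FPRU10; FR13]). Related results hold for total variation minimization [NW13; GMS22] and for separated spikes that do not lie on a grid [CF14; TBSR13]. In all these problems the size of the unknown is irrelevant, since the measurements are linear.

Bachmayr and Burger [BB09] suggested using their iterative total variation schemes for a nonlinear form of compressed sensing. Their test problem was to identify $q$ from the values $u_i(1)$, where
$$-u_i''+qu_i=f_i\ \text{ in }(0,1),\qquad u_i(0)=u_0,\quad u_i'(1)=0,\qquad i=1,\dots,n. \tag{1}$$
In an experiment with five Gaussian sources, the edges of a step function came out better than its heights. The convergence theory of [BB09] does not cover this example.

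In this paper we ask how many sources the problem needs if they are chosen as well as possible. For step functions with values in $[0,M]$, at most $s$ jumps, and plateaus of length at least $\Delta$, the answer is
$$n_*=\sigma\log\frac{e}{\sigma\Delta},\qquad \sigma=\min\{s(1+\sqrt M),\,1/\Delta\}. \tag{2}$$
With $Cn_*$ suitable sources, every such function is the unique minimizer of the total variation among all nonnegative coefficients with the same data (Theorem 6). If $s\ge8$, then for any family of fewer than $cn_*$ sources, one of these functions is not even a local minimizer (Theorem 9). Here $c,C>0$ are absolute constants. In particular, once $\sqrt M\ge 1/(s\Delta)$, sparsity saves at most a constant factor.

The factor $\sqrt M$ has the following origin. The data are linear functionals of an adjoint state, which grows exponentially at a rate depending on $q$. By placing a large jump at a chosen point, one can make a neighbourhood of length $1/\sqrt M$ dominate the optimality condition. The sources must therefore solve a full $s$-sparse problem in each of about $\sqrt M$ such neighbourhoods.

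General results on nonlinear compressed sensing, such as [B13], assume a restricted isometry property of the derivatives and a small linearization error. The theory in [AS21] treats linear and linearized inverse problems for differential equations. For nonlinear coefficient problems, uniqueness and Lipschitz stability from finitely many measurements are known on finite-dimensional classes [H19; AS22]. For a family of conductivities in the Calderón problem, polynomial bounds on the number of measurements were recently obtained in [AAFS26], where the optimal order is left open. We are not aware of earlier matching bounds for total variation recovery in a nonlinear coefficient problem. Ours require neither a grid for the jumps nor a smallness condition.

Several of our tools are classical. We use the null space property (cf. [CDD09]), the subspaces of Kashin, Garnaev and Gluskin [K77; GG84], measurements of differences as in [NW13], and the volume argument of [FPRU10]. Our discretization is in the spirit of exact difference schemes [Sa01]. The new steps are an exact reduction of the nonlinear continuous problem to a discrete one, and the localization argument behind the lower bound.

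## 2 Measurement Schemes

Fix $u_0\in\mathbb R$. Let $BV_+$ be the set of nonnegative functions in $BV(0,1)$, and write $|q|_{BV}=|Dq|((0,1))$. For $q\in BV_+$ and sources $f_i\in L^2(0,1)$, set $F(q)=(u_i(1))_{i=1}^n$.

Let $w_q$ solve
$$w''=qw,\qquad w(0)=0,\quad w'(1)=1.$$
It is a positive multiple of the solution with $w(0)=0$, $w'(0)=1$. Hence it is positive, increasing and convex on $(0,1]$. Multiplying (1) by $w_q$ and integrating by parts gives
$$F_i(q)=\int_0^1 f_iw_q\,dx+u_0w_q'(0). \tag{3}$$
If one of the sources is zero, the data therefore determine all the integrals $\int f_iw_q$.

### 2.1 Recovery and Stability

Let $s\in\mathbb N$, $0<\Delta\le1$ and $M>0$, and put $\mu=\sqrt M$, $\lambda=1+\mu$. Let $\mathcal P=\mathcal P(s,\Delta,M)$ consist of the step functions with values in $[0,M]$ and at most $s$ jumps whose maximal intervals of constancy have length at least $\Delta$.

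Throughout, $\bar q$ denotes an element of $\mathcal P$ with jump set $S$, and a bar marks quantities belonging to $\bar q$. We write
$$V(q)=|Dq|\big((0,1)\setminus S\big).$$

The sources have the *recovery property* if every $\bar q\in\mathcal P$ is the unique solution of
$$\min\{|q|_{BV}:\ q\in BV_+,\ F(q)=F(\bar q)\}. \tag{4}$$
They have the *stability property with constant $\rho$* if, for every $\bar q\in\mathcal P$,
$$|q-\bar q|_{BV}\le\rho V(q)\qquad\text{for all }q\in BV_+\text{ with }q\le M,\ F(q)=F(\bar q). \tag{5}$$

Property (5) does not refer to a reconstruction method. Suppose that some method, which may even be told $S$, estimates every $q$ with $0\le q\le M$ from $F(q)$ with error at most $\rho V(q)$ in $|\cdot|_{BV}$. Applying it to $q$ and to $\bar q$ gives (5).

### 2.2 Cell Sources

Let $N\ge12/\Delta$ be an integer and $d=1/N$. Let $I_j=[(j-1)d,jd]$, with midpoint $x_j$, and define
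$$B_j(q)=\frac1d\int_{I_j}w_q\,dx>0,\qquad j=1,\dots,N.$$
By (3), after the zero source has been included, each linear functional of $B(q)$ can be measured with one piecewise constant source. The *cell sources* are the zero source and the indicator functions of the $I_j$. They measure the whole vector $B(q)$.

For $B\in\mathbb R^N$ we write
$$(\partial^2B)_j=d^{-2}(B_{j+1}-2B_j+B_{j-1}),\qquad 2\le j\le N-1.$$
Products, quotients and functions of sequences are taken entrywise. For a sequence $a$ on an interval of integers, $\operatorname{var}(a)=\sum_j|a_{j+1}-a_j|$. The same sum restricted to $j\in T$ is $\operatorname{var}_T(a)$.

### 2.3 Compressed Sources

Assume $s\lambda\Delta<1$, and set
$$\theta=10^{-3},\qquad K=\lceil\lambda/\theta\rceil,\qquad L=\lceil12/(s\lambda\Delta)\rceil,\qquad N=KsL+3.$$
Then $N\ge12/\Delta$. The *nodes* are the indices $p_l=2+lL$, $0\le l\le Ks$. The *windows* are the index sets $\{p_{(k-1)s},\dots,p_{ks}\}$, $1\le k\le K$. They cover $\{2,\dots,N-1\}$, and neighbouring windows share an endpoint. The cells of a window have total length at most $2\theta/\lambda$. The node spacing $H=Ld$ satisfies $H\le\theta/(s\lambda)$, so that
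$$sMH^2\le\theta^2. \tag{6}$$

We use the following theorem ([K77; GG84], see also [FR13, Chapter 10]). There is an absolute constant $C_0\ge1$ such that for all $1\le\ell\le P$, some $A\in\mathbb R^{\ell\times P}$ satisfies
$$\|c\|_2\le C_0\big(\ell^{-1}\log(eP/\ell)\big)^{1/2}\|c\|_1\qquad\text{for all }c\in\ker A.$$
Take $P=sL$ and $\ell=\lceil11C_0^2\theta^{-2}s\log(eL)\rceil$, and let $A$ be the identity if $\ell>P$. By the Cauchy–Schwarz inequality,
$$\|c_T\|_1\le\theta\|c\|_1\qquad\text{whenever }c\in\ker A,\ |T|\le11s. \tag{7}$$

Define a linear map $\mathcal A$ on $\mathbb R^N$ that records:

* the entries $B_{p-1},B_p,B_{p+1}$ at each node $p$;
* for each window $W$, the image under $A$ of the $sL$ successive differences of $((\partial^2B)_j/x_j)_{j\in W}$.

The *compressed sources* are the zero source and the sources that measure the components of $\mathcal AB(q)$. Their number is at most
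$$1+3(Ks+1)+K\ell\le Cs\lambda\log\frac e{s\lambda\Delta}. \tag{8}$$

### 2.4 An Iteration with Convex Subproblems

Problem (4) is nonconvex because $q=w_q''/w_q$ is a quotient. For the compressed sources we take the denominator from the previous step:
$$B^{k+1}\in\operatorname*{arg\,min}\big\{\operatorname{var}(\partial^2B/B^k):\ B\in\mathbb R^N,\ \mathcal AB=\mathcal A\bar B\big\}. \tag{9}$$
Each step is a linear program. The starting value is defined for $2\le j\le N-1$ by letting $B^0_j/x_j$ be the piecewise linear interpolant of the values $\bar B_j/x_j$ at the window endpoints. These values are part of the data.

## 3 Recovery Analysis

### 3.1 Basic Properties

We begin with a growth estimate for the adjoint state.

**Lemma 1.** *If $c>0$ and $0\le q\le c^2$ on $(0,t)$, then $1/x\le w_q'(x)/w_q(x)\le1/x+c$ on $(0,t]$.*

*Proof.* The first inequality follows from convexity and $w_q(0)=0$. With $y=\sinh(cx)$, the function $w_q'y-w_qy'$ vanishes at zero and has derivative $(q-c^2)w_qy\le0$. Hence $w_q'/w_q\le c\coth(cx)\le1/x+c$. □

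Next we attach a discrete coefficient to the cell averages. Let
$$\Phi(c)=\frac{2(\cosh(d\sqrt c)-1)}{d^2}=c+\sum_{k\ge2}\frac{2d^{2k-2}}{(2k)!}c^k. \tag{10}$$
This is an increasing bijection of $[0,\infty)$. Since $w_q$ is convex, we can define $m_j=m_j(q)\ge0$, $2\le j\le N-1$, by
$$\partial^2B(q)=\Phi(m)B(q). \tag{11}$$

**Lemma 2.** *Let $q\in BV_+$ and $J_j=((j-2)d,(j+1)d)$. Then $\operatorname{ess\,inf}_{J_j}q\le m_j\le\operatorname{ess\,sup}_{J_j}q$. In particular,*
$$|m_{j+1}-m_j|\le|Dq|(J_j\cup J_{j+1}),\qquad \operatorname{var}(m)\le4|q|_{BV}. \tag{12}$$

*Proof.* For $c\ge0$ and $w=w_q$, integration by parts gives
$$w(x+d)+w(x-d)-2\cosh(d\sqrt c)w(x)=\int_{-d}^d\frac{\sinh(\sqrt c(d-|t|))}{\sqrt c}\,\big((q-c)w\big)(x+t)\,dt,$$
where the kernel is $d-|t|$ if $c=0$. The average of the left side over $x\in I_j$ is $d^2(\Phi(m_j)-\Phi(c))B_j$. Taking for $c$ the essential infimum and supremum of $q$ on $J_j$ proves the first assertion. This implies (12), since each point lies in at most four of the intervals $J_j\cup J_{j+1}$. □

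Let $y_1<y_2<\dots$ be the jumps of $\bar q$, and choose $k_i$ with $y_i\in I_{k_i}$. Set
$$U_i=((k_i-4)d,(k_i+3)d),\qquad U=\bigcup_iU_i,\qquad T=\bigcup_i\{j:|j-k_i|\le5\}.$$
Since $\Delta\ge12d$, the $U_i$ are disjoint, and each component of $[0,1]\setminus U$ contains at least four cells. The intervals $J_{k_i-2}$ and $J_{k_i+2}$ lie in $U_i$, on opposite sides of $y_i$. We have $|T|\le11s$, and $J_j\cup J_{j+1}$ does not meet $U$ if $j\notin T$. Define
$$Q(a)=\operatorname{var}_{T^c}(a)-4\operatorname{var}_T(a).$$

**Lemma 3.** *For $q\in BV_+$ and $z=m(q)-\bar m$,*
$$Q(z)\le4\big(|q|_{BV}-|\bar q|_{BV}\big),\qquad Q(z)\le4V(q),\qquad |q-\bar q|_{BV}\le2V(q)+\operatorname{var}(z). \tag{13}$$

*Proof.* By (12), $\operatorname{var}_{T^c}(\bar m)=0$ and
$$\operatorname{var}_{T^c}(z)\le4|Dq|((0,1)\setminus U)\le4V(q). \tag{14}$$
This gives the second inequality. By Lemma 2, $D\bar q(\{y_i\})=\bar m_{k_i+2}-\bar m_{k_i-2}$ and $|m_{k_i+2}-m_{k_i-2}|\le|Dq|(U_i)$. Therefore
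$$|D\bar q|(\{y_i\})\le|Dq|(U_i)+|z_{k_i+2}-z_{k_i-2}|. \tag{15}$$
Summation yields $|\bar q|_{BV}\le|Dq|(U)+\operatorname{var}_T(z)$. Together with (14), this proves the first inequality.

Finally, comparing $m_{k_i\pm2}$ with the one-sided limits of $q$ at $y_i$ gives
$$|D(q-\bar q)|(\{y_i\})\le|z_{k_i+2}-z_{k_i-2}|+|Dq|(U_i\setminus\{y_i\}).$$
Summing over $i$ and adding $V(q)$ proves the third inequality. □

### 3.2 Recovery from Cell Sources

The next result shows that nothing is lost in passing to the grid. It places no restriction on the size of the coefficient.

**Proposition 4.** *If $q\in BV_+$, $B(q)=\bar B$ and $|q|_{BV}\le|\bar q|_{BV}$, then $q=\bar q$. The cell sources have the recovery property and the stability property with constant $2$.*

*Proof.* If $B(q)=\bar B$, then $z=0$, so stability follows from (13). Assume also that $|q|_{BV}\le|\bar q|_{BV}$. By (15),
$$|Dq|(U_i)=|D\bar q|(\{y_i\})\ \text{ for all }i,\qquad |Dq|((0,1)\setminus U)=0.$$
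Thus $q$ is constant on each component of the complement of $U$. Such a component contains an interval $J_j$, and $m_j=\bar m_j$, so $q=\bar q$ there. Moreover, $q$ has no jumps at the endpoints of $U_i$. It therefore passes monotonically between the two values of $\bar q$ on $U_i$. Consequently $(x-y_i)(q-\bar q)(x)$ has one sign on $U_i$.

Let $v=w_q-\bar w$. On a component of the complement of $U$ we have $v''=cv$ with a constant $c\ge0$. Since $v$ has mean zero on each cell, it has two distinct zeros in the component, and so vanishes there. Hence $v=v'=0$ at the endpoints of $U_i$.

Let $\chi''=\bar q\chi$, $\chi(y_i)=0$, $\chi'(y_i)=1$. Then $\chi$ has the sign of $x-y_i$, and
$$0=\int_{U_i}(v''-\bar qv)\chi\,dx=\int_{U_i}(q-\bar q)w_q\chi\,dx.$$
The last integrand has one sign. Hence $q=\bar q$ on $U_i$ as well. □

### 3.3 Recovery from Compressed Sources

We now use the grid of Section 2.3. For sequences on a window $W$, let
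$$\|a\|_W=\max_W|a|+\operatorname{var}(a),$$
and let $Q_W$ be the functional $Q$ formed with the differences inside $W$. The norm is submultiplicative, and
$$Q=\sum_WQ_W,\qquad |Q_W(a)-Q_W(a')|\le4\|a-a'\|_W.$$

Let $\beta$ be the value of $\bar B_j/x_j$ at the first index of $W$, and put $b_j=\bar B_j/(\beta x_j)$. The number $\bar B_j/x_j$ is the average of $\bar w(x)/x$ over $I_j$ with weight $x$. By Lemma 1, the logarithmic derivative of $\bar w(x)/x$ lies in $[0,\mu]$. So $b$ is nondecreasing on $W$ with values in $[1,e^{2\theta}]$, and
$$\|b-1\|_W\le5\theta,\qquad\|1/b\|_W\le1+2\theta. \tag{16}$$

**Lemma 5.** *Let $E\in\ker\mathcal A$, $\gamma=\partial^2E/\bar B$ and $\varepsilon=E/\bar B$. Then on every window,*
$$Q_W(\gamma)\ge\tfrac25\|\gamma\|_W,\qquad\|\varepsilon\|_W\le5H^2\|\gamma\|_W.$$

*Proof.* All sequences are restricted to $W$. Put $g=b\gamma=\partial^2E/(\beta x)$. It vanishes at the nodes, so $\|g\|_W\le2\operatorname{var}(g)$. Its differences belong to $\ker A$. By (7) and (16),
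$$Q_W(g)=\operatorname{var}(g)-5\operatorname{var}_T(g)\ge\tfrac12(1-5\theta)\|g\|_W\ge\tfrac12(1-5\theta)^2\|\gamma\|_W.$$
Since $|Q_W(\gamma)-Q_W(g)|\le20\theta\|\gamma\|_W$, the first assertion follows.

Put $\tilde E=E/\beta$ and $\eta=\tilde E/x=b\varepsilon$. Consider consecutive nodes $p$ and $p+L$, and let $G$ be the maximum of $|g|$ between them. Since $g_p=0$, this maximum is at most the variation of $g$ between the two nodes. From $\tilde E_{p-1}=\tilde E_p=0$ we obtain, for $p\le j<p+L$,
$$|\tilde E_{j+1}-\tilde E_j|=d^2\Big|\sum_{i=p}^jx_ig_i\Big|\le Ld^2x_jG,\qquad|\tilde E_j|\le(j-p)Ld^2x_jG\le Ldx_j^2G.$$
Consequently
$$|\eta_{j+1}-\eta_j|\le\frac{|\tilde E_{j+1}-\tilde E_j|}{x_{j+1}}+\frac{d|\tilde E_j|}{x_jx_{j+1}}\le2Ld^2G.$$
Summing over the window gives $\operatorname{var}(\eta)\le2H^2\operatorname{var}(g)$. As $\eta$ vanishes at the nodes, $\|\eta\|_W\le4H^2\|g\|_W$. The second assertion now follows from (16). □

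We can now prove the upper bound.

**Theorem 6.** *There is an absolute constant $C$ such that for all $s\ge1$, $0<\Delta\le1$ and $M>0$, some family of at most $Cn_*$ piecewise constant sources has the recovery property and the stability property with constant $14$ on $\mathcal P(s,\Delta,M)$.*

*Proof.* If $s\lambda\Delta\ge1$, then $n_*=1/\Delta$ and we apply Proposition 4 with $N=\lceil12/\Delta\rceil$. Otherwise we take the compressed sources, whose number is bounded by (8).

Let $q\in BV_+$ satisfy $F(q)=F(\bar q)$ and $|q|_{BV}\le2sM$. Then $E=B(q)-\bar B\in\ker\mathcal A$. Define $\gamma,\varepsilon$ as in Lemma 5, and let $z=m-\bar m$. Equation (11) gives
$$\gamma=\Phi(m)-\Phi(\bar m)+\Phi(m)\varepsilon. \tag{17}$$

At the nodes, $m=\bar m\le M$. By (12), both $\|m\|_W$ and $\|\bar m\|_W$ are therefore at most $\Lambda=17sM$. By (6), $\Lambda d^2\le\Lambda H^2\le17\theta^2$. Using the series (10) and $\|m^k-\bar m^k\|_W\le k\Lambda^{k-1}\|z\|_W$, we find
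$$\|\Phi(m)\|_W\le2\Lambda,\qquad\|\Phi(m)-\Phi(\bar m)-z\|_W\le\Lambda d^2\|z\|_W.$$
Hence (17) and Lemma 5 yield
$$\|\gamma-z\|_W\le17\theta^2\|z\|_W+170\theta^2\|\gamma\|_W.$$
This implies first $\|z\|_W\le2\|\gamma\|_W$, and then $\|\gamma-z\|_W\le\theta\|\gamma\|_W$. By Lemma 5, $Q_W(z)\ge(\frac25-4\theta)\|\gamma\|_W$. Summing over the windows, we obtain
$$Q(z)\ge\frac13\sum_W\max\{\|\gamma\|_W,\|z\|_W\}. \tag{18}$$

For recovery, suppose that $|q|_{BV}\le|\bar q|_{BV}$. Since $|\bar q|_{BV}\le sM$, (18) applies. By (13), $Q(z)\le0$, so $\partial^2E=0$. As $E_1=E_2=0$, we have $E=0$, and Proposition 4 gives $q=\bar q$.

For stability, let $0\le q\le M$. If $V(q)\le sM$, then $|q|_{BV}\le2sM$. In this case (18) and (13) give $\operatorname{var}(z)\le12V(q)$ and $|q-\bar q|_{BV}\le14V(q)$. If $V(q)>sM$, then directly $|q-\bar q|_{BV}\le V(q)+2sM\le3V(q)$. □

### 3.4 Convergence of the Iteration

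**Theorem 7.** *Let $s\lambda\Delta<1$ and use the compressed sources. For every $\bar q\in\mathcal P$, the iteration (9) is well defined, and any choice of minimizers satisfies*
$$\max_{2\le j\le N-1}|B^k_j/\bar B_j-1|\le10^{-2-4k}.$$

*Proof.* Put $\varepsilon^k=B^k/\bar B-1$. On a window, both $b$ and $B^0/(\beta x)$ are monotone with values in $[1,e^{2\theta}]$. By (16),
$$\|\varepsilon^0\|_W\le3(1+2\theta)(e^{2\theta}-1)<10^{-2}.$$

Assume that $\|\varepsilon^k\|_W\le10^{-2}$ on every window. Then $B^k$ is positive. The linear program (9) is feasible and bounded below, so it has a solution. Let
$$\omega=\bar B/B^k,\qquad\pi=\partial^2B^{k+1}/B^k,\qquad\bar\pi=\partial^2\bar B/B^k=\Phi(\bar m)\omega.$$
The Neumann series gives $\|\omega-1\|_W\le\frac{100}{99}\|\varepsilon^k\|_W\le\frac1{99}$.

The vectors $B^{k+1}$ and $\bar B$ agree at and next to each node. Replacing $B^{k+1}$ by $\bar B$ on one window thus preserves feasibility and leaves the contributions of the other windows unchanged. Hence $\operatorname{var}(\pi)\le\operatorname{var}(\bar\pi)$ on each window. By the triangle inequality, on that window,
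$$\operatorname{var}_{T^c}(\pi-\bar\pi)\le\operatorname{var}_T(\pi-\bar\pi)+2\operatorname{var}_{T^c}(\bar\pi).$$
Since $\operatorname{var}_{T^c}(\bar m)=0$ and $\Phi(\bar m)\le2M$, it follows that
$$Q_W(\pi-\bar\pi)\le4M\operatorname{var}(\omega)\le5M\|\varepsilon^k\|_W.$$

Now apply Lemma 5 to $E=B^{k+1}-\bar B$. We have $\pi-\bar\pi=\omega\gamma$, so
$$Q_W(\pi-\bar\pi)\ge\big(\tfrac25-\tfrac4{99}\big)\|\gamma\|_W\ge\tfrac13\|\gamma\|_W.$$
By (6), we conclude that $\|\varepsilon^{k+1}\|_W\le75MH^2\|\varepsilon^k\|_W\le10^{-4}\|\varepsilon^k\|_W$. □

By Proposition 4, the limit $\bar B$ determines $\bar q$ within $\mathcal P$. By Lemma 2, $\bar m_j$ is the value of $\bar q$ on $J_j$ whenever this interval contains no jump.

### 3.5 Optimality of the Number of Sources

We now consider arbitrary sources $f_1,\dots,f_n\in L^2(0,1)$, with $n\ge1$, and fix $\rho\ge0$.

**Assumption 1.** Every $\bar q\in\mathcal P$ with values in $(0,M)$ is a local minimizer, with respect to the $BV$ norm, of $|q|_{BV}+\rho V(q)$ subject to $F(q)=F(\bar q)$.

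The recovery property implies this assumption with $\rho=0$. The stability property with constant $\rho$ implies it by the triangle inequality, since $BV(0,1)$ embeds into $L^\infty(0,1)$.

Set $c_0=10^{-3}/(1+\rho)$, $C_1=5(1+\rho)$ and $C_2=2C_1+1$. Choose $R\ge1$, depending only on $\rho$, such that
$$C_1\sum_{l\in\mathbb Z\setminus\{0\}}e^{-R|l|/16}\le\tfrac12. \tag{19}$$
Suppose for the moment that $s\ge8$ and $s\lambda\Delta\le c_0$. Define
$$r=\lfloor s/8\rfloor,\qquad K'=1+\lfloor\lambda/(4R)\rfloor,\qquad P'=\lfloor1/(16\lambda\Delta)\rfloor,$$
and consider the points
$$a_\alpha=\tfrac12+kR/\lambda+4j\Delta,\qquad\alpha=(k,j),\quad0\le k<K',\quad0\le j<P'.$$
Let $G_k$ be the group of indices with first component $k$. The intervals $[a_\alpha,a_\alpha+4\Delta)$ are disjoint subsets of $[\frac12,1]$. Those of one group lie in an interval of length $1/(4\lambda)$.

Let $\psi_\alpha$ be the $C^1$ function supported in $[a_\alpha,a_\alpha+3\Delta]$ whose second derivative equals $1,-2,1$ on the three subintervals of length $\Delta$. The jumps of $\psi_\alpha''$ are $1,-3,3,-1$. Moreover $0\le\psi_\alpha\le\Delta^2$ and $|\psi_\alpha|_{BV}\le2\Delta^2$. For $c\in\mathbb R^{K'P'}$ put
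$$\varphi_c=\sum_\alpha c_\alpha\psi_\alpha,\qquad\|c\|_*=\sum_\alpha|c_\alpha|e^{-\mu a_\alpha/2}.$$
The subspace $\mathcal N=\{c:\int f_i\varphi_c\,dx=0\text{ for all }i\}$ has codimension at most $n$.

Although $\bar q$ has only $s$ jumps, Assumption 1 forces a null space property for about $s\lambda$ indices.

**Lemma 8.** *Let Assumption 1 hold, $s\ge8$ and $s\lambda\Delta\le c_0$. If $c\in\mathcal N$ and $Z$ contains at most $2r$ indices from each group, then $\|c_Z\|_*\le C_2\|c_{Z^c}\|_*$.*

*Proof.* It suffices to show that for $Z\subset G_k$ with $|Z|\le2r$,
$$\|c_Z\|_*\le C_1\Big(\|c_{G_k\setminus Z}\|_*+\sum_{l\ne k}e^{-R|l-k|/16}\|c_{G_l}\|_*\Big). \tag{20}$$
Indeed, for general $Z$ we apply (20) to each $Z\cap G_k$ and sum over $k$. By (19), this gives $\|c_Z\|_*\le C_1\|c_{Z^c}\|_*+\frac12\|c\|_*$, which is the assertion.

*The coefficient.* We may assume that $Z\neq\emptyset$ and that $c_\alpha\ne0$ on $Z$. Let $\alpha^*$ be the rightmost index of $Z$. Replacing $c$ by $-c$ if necessary, assume $c_{\alpha^*}>0$. Put $t=a_{\alpha^*}+3\Delta$ and
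$$\bar q=\frac M{32}-\frac M{128}\sum_{\alpha\in Z}\operatorname{sgn}(c_\alpha)\psi_\alpha''\ \text{ on }(0,t),\qquad\bar q=\frac{9M}{16}\ \text{ on }(t,1).$$
This function has $4|Z|\le s$ jumps and belongs to $\mathcal P$. On $(0,t)$ its values lie in $(0,M/16)$. Each of its jumps, including the one at $t$, has the sign opposite to the jump of $\varphi_c''$ at the same point.

*The perturbation.* For small $\tau>0$ let
$$q_\tau=\frac{\bar w''+\tau\varphi_c''}{\bar w+\tau\varphi_c}=\bar q+\tau h+O(\tau^2),\qquad h=\frac{\varphi_c''-\bar q\varphi_c}{\bar w}.$$
The expansion holds in $BV$, since $\varphi_c$ is supported in $[\frac12,1)$. For the same reason the boundary conditions are unchanged, so $w_{q_\tau}=\bar w+\tau\varphi_c$. By (3) and $c\in\mathcal N$, we have $F(q_\tau)=F(\bar q)$. Letting $\tau\to0$ in Assumption 1 gives
$$0\le\mathcal L(h):=\sum_{y\in S}\operatorname{sgn}\big(D\bar q(\{y\})\big)Dh(\{y\})+(1+\rho)|Dh|((0,1)\setminus S).$$
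The functional $\mathcal L$ is sublinear and bounded by $(1+\rho)|\cdot|_{BV}$.

With $\omega_\alpha=\bar w(a_\alpha)/\bar w$, we can write
$$h=\sum_\alpha\frac{c_\alpha}{\bar w(a_\alpha)}(\psi_\alpha''+\xi_\alpha),\qquad\xi_\alpha=(\omega_\alpha-1)\psi_\alpha''-\omega_\alpha\bar q\psi_\alpha.$$
By Lemma 1, $\omega_\alpha$ decreases from $1$ by at most $6\lambda\Delta$ on the support of $\psi_\alpha$. The variation of $\bar q$ there is at most $4M$. The product rule therefore gives
$$|\xi_\alpha|_{BV}\le60\lambda\Delta+7M\Delta^2\le(1+\rho)^{-1}.$$
We have $\mathcal L(c_\alpha\psi_\alpha'')=-8|c_\alpha|$ for $\alpha\in Z$, and $\mathcal L(c_\alpha\psi_\alpha'')=8(1+\rho)|c_\alpha|$ otherwise. Hence
$$7\sum_{\alpha\in Z}\frac{|c_\alpha|}{\bar w(a_\alpha)}\le9(1+\rho)\sum_{\alpha\notin Z}\frac{|c_\alpha|}{\bar w(a_\alpha)}. \tag{21}$$

*The weights.* Define $\Omega(x)=e^{\mu(x-t)/2}\,\bar w(t)/\bar w(x)$. On $[\frac12,t]$, Lemma 1 gives $\bar w'/\bar w\le\mu/4+2$. For $x\ge t$ we have $\bar w(x)\ge\bar w(t)\cosh(3\mu(x-t)/4)$. Together these yield
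$$\Omega(x)\le3e^{-\mu|x-t|/4},\qquad\tfrac12\le x\le1.$$

For $\alpha\in Z$ we have $0\le t-a_\alpha\le1/(4\lambda)$. Since $\bar w$ is increasing, $\Omega(a_\alpha)\ge e^{-1/8}\ge7/8$.

If there is more than one group, then $\lambda\ge4$, so $\mu\ge\lambda/2$. For $\alpha\in G_l$ with $l\ne k$, we have $|a_\alpha-t|\ge R|l-k|/(2\lambda)$, and thus $\Omega(a_\alpha)\le3e^{-R|l-k|/16}$.

Multiplying (21) by $\bar w(t)e^{-\mu t/2}$ turns each weight $1/\bar w(a_\alpha)$ into $\Omega(a_\alpha)e^{-\mu a_\alpha/2}$. The bounds on $\Omega$ now give (20). □

**Theorem 9.** *For every $\rho\ge0$ there is $c(\rho)>0$ with the following property. If $s\ge8$, $0<\Delta\le1$, $M>0$, and $n\ge1$ sources satisfy Assumption 1, then $n\ge c(\rho)n_*$.*

*In particular, for $s\ge8$ the least number of sources with the recovery property is of order $n_*$. The same holds for the stability property with any fixed constant $\rho\ge14$.*

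*Proof.* First let $s\lambda\Delta\le c_0$. If $z$ is supported in a set $Z$ as in Lemma 8, then for every $c\in\mathcal N$,
$$\|z\|_*\le\|(z+c)_Z\|_*+C_2\|c_{Z^c}\|_*\le C_2\|z+c\|_*. \tag{22}$$

In each group choose $r$ disjoint sets of $\nu=\lfloor P'/r\rfloor$ indices. This gives $\kappa=K'r$ sets in all. Consider the $\nu^\kappa$ vectors obtained by adding one coordinate vector from each set, normalized in $\|\cdot\|_*$. Each has norm $\kappa$.

At most $2^\kappa\nu^{\kappa/2}$ of these vectors differ from a given one in at most $\kappa/2$ choices. A greedy selection therefore yields at least $(\nu/4)^{\kappa/2}$ vectors with mutual distances greater than $\kappa$. Their differences have at most $2r$ nonzero entries in each group.

By (22), their images in the normed quotient $\mathbb R^{K'P'}/\mathcal N$ have mutual distances greater than $\kappa/C_2$. They lie in a ball of radius $\kappa$ in a space of dimension at most $n$. Comparing volumes gives
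$$(\nu/4)^{\kappa/2}\le(1+2C_2)^n.$$
Now $\kappa\ge s\lambda/(64R)$ and $\nu\ge1/(4s\lambda\Delta)$. Since $s\lambda\Delta\le10^{-3}$, it follows that
$$n\ge c_1s\lambda\log\frac e{s\lambda\Delta}, \tag{23}$$
where $c_1>0$ depends only on $\rho$.

Now let $s\lambda\Delta>c_0$. We always have $n_*\le1/\Delta$, so the assertion follows from $n\ge1$ if $\Delta\ge c_0/32$. Otherwise put
$$s'=\min\{s,\lfloor c_0/(2\Delta)\rfloor\}\ge8,\qquad\lambda'=\min\{\lambda,c_0/(s'\Delta)\}>1.$$
Then $c_0/4\le s'\lambda'\Delta\le c_0$, and $\mathcal P(s',\Delta,(\lambda'-1)^2)\subset\mathcal P$. Applying (23) to this subclass gives $n\ge c_1c_0/(4\Delta)\ge c_1c_0n_*/4$.

The last assertions follow by combining this bound with Theorem 6. □

The dependence on $M$ cannot be seen by linearizing at one coefficient $q_0$. The derivative of $q\mapsto\int fw_q$ at $q_0$ is $h\mapsto-\int hw_{q_0}u$, where $u$ solves (1) with coefficient $q_0$, source $f$ and $u_0=0$. Given $g\in C_c^\infty(0,1)$, choose $f$ so that $u=-g/w_{q_0}$. The derivative is then $h\mapsto\int gh$. All these functionals are thus available at every background. The additional sources are needed because one family must serve all backgrounds at once.

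## 4 Application to Gaussian Sources

The sources used in [BB09] are
$$f_i(x)=10\exp\big(-10(x-i/(n+1))^2\big),\qquad i=1,\dots,n. \tag{24}$$
We show that few of them already determine a step function. The proof is a classical count of sign changes for Chebyshev systems (cf. [KS66]). For generic identifiability in analytic models, see [So02].

**Proposition 10.** *Take $n\ge2s+1$ sources (24), and add the zero source if $u_0\ne0$. Then $F$ is injective on the nonnegative step functions with at most $s$ jumps.*

*Proof.* Let $q,\tilde q$ be two such functions with equal data, and put $v=w_q-w_{\tilde q}$. By (3), $\int f_iv=0$ for all $i$. Also
$$-v''+\tilde qv=(\tilde q-q)w_q,\qquad v(0)=v'(1)=0.$$
Suppose that $v\ne0$. On each component $(a,b)$ of $\{x\in(0,1):v(x)\ne0\}$, the product $vv'$ vanishes at both ends. Hence
$$\int_a^b(\tilde q-q)w_qv\,dx=\int_a^b(v'^2+\tilde qv^2)\,dx>0.$$
So $\tilde q-q$ has the sign of $v$ on part of each component. Since $\tilde q-q$ has at most $2s$ jumps, $v$ changes sign at most $2s$ times. There are thus points $z_1,\dots,z_k$, with $k\le2s$, such that $v\prod_j(x-z_j)$ has one sign.

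With $\zeta(x)=e^{20x/(n+1)}$, the span of (24) consists of the functions $e^{-10x^2}\zeta\,p(\zeta)$, where $p$ is a polynomial of degree less than $n$. For $p(\zeta)=\prod_j(\zeta-\zeta(z_j))$, the integral against $v$ is nonzero. This is a contradiction. Thus $v=0$ and $q=\tilde q$. □

Fix $s\ge8$ and any number $n\ge2s+1$ of these sources. The data determine every element of $\mathcal P$ within that class, whatever $M$ and $\Delta$ are. Yet by Theorem 9, as soon as $c(0)n_*>n+1$, some element of $\mathcal P$ is not a local minimizer of (4). For this element, solving (4) more accurately cannot remove the reconstruction error.

## 5 Conclusions

For the nonlinear compressed sensing problem (1) with $s\ge8$, the optimal number of sources for total variation recovery is given by (2), up to absolute constants. It is the usual compressed sensing count with the sparsity $s$ replaced by $s(1+\sqrt M)$, until it saturates at $1/\Delta$. The same count governs the stability property (5), while identifiability alone needs at most $2s+2$ sources.

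The results concern one space dimension, exact data, and sources fixed in advance for the whole class. The constants have not been optimized, and we give no quantitative estimates for noisy data. The upper bound and the iteration use specially constructed sources. We have not determined how many of the Gaussians (24) suffice for recovery by (4), and we make no claim about the convergence of the three schemes of [BB09] for this problem.
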